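\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\sm}{\mathcal{X}}

\title{A short proof of the spectral density criterion for Gneiting-type covariance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Consider a Gneiting-type covariance on $\R^k\times\R^l$, with unit variance, whose completely monotone function vanishes at infinity and whose variogram is continuous, with no quadratic term and with an absolutely continuous spectral measure $\sm$. Allard, Emery, Lacaux and Lantu\'ejoul showed that such a covariance has a spectral density if and only if $\sm$ has infinite mass. They disintegrate the space-time spectral measure and invoke a theorem on infinitely divisible distributions. We give a proof that needs neither step. Both implications are read from one identity between covariance functions, obtained from the fundamental theorem of calculus. The same identity shows that the singular part of the spectral measure has mass $(1+\sm(\R^l))^{-k/2}$. The two theorems behind the simulation algorithms of these authors are also proven, in a few lines each.

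\bigskip
\noindent\emph{Keywords:} Gneiting class; spectral density; variogram; substitution random field.

\section{Introduction}
\label{sec:intro}

The covariance functions of \citet{Gneiting2002} are a common choice when a statistical model has to account for interactions between space and time. They are given in closed form, but their spectral measures usually are not. They may also fail to be integrable, so that Fourier inversion does not tell whether a spectral density exists.

Throughout, $k$ and $l$ are positive integers, $\bh\in\R^k$ is a spatial lag and $\bu\in\R^l$ is a temporal lag. We consider the extended Gneiting class
\begin{equation}
C(\bh,\bu)=\frac{1}{(1+\gamma(\bu))^{k/2}}\,\varphi\left(\frac{|\bh|^2}{1+\gamma(\bu)}\right),
\qquad
\varphi(t)=\int_{[0,\infty)}e^{-rt}\,\mu(dr),
\label{eq:C}
\end{equation}
where $\gamma$ is a variogram on $\R^l$ and $\mu$ is a probability measure. The extension of Gneiting's model to general variograms can be found in \citet{Schlather2010} and \citet{Zastavnyi2011}.

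\citet{Allard2019} proved three theorems about this class: a criterion for the existence of a spectral density, a conditional decomposition of the spectral measure, and a construction by substitution of a random field with covariance $C$ (their Theorems 2, 3 and 4). The last two are Gaussian computations, and the last one was carried over to multivariate fields by \citet{Dorr2021}. The criterion lies deeper, and we regard it as the main theorem. Its proof combines the conditional decomposition with a lemma of \citet{Sato1982}, by which an infinitely divisible distribution has a density when its L\'evy measure is infinite and absolutely continuous. On the real line, this fact goes back to \citet{Tucker1962} and \citet{Fisz1963}. We are not aware of another proof of the criterion.

Here the criterion is proven directly on the covariance function, under its original hypotheses. Besides elementary measure theory, the proof uses only Bochner's theorem and the characteristic function of a Gaussian vector. Section~\ref{sec:theory} collects the background. Section~\ref{sec:spectral} presents the criterion and the conditional decomposition, and Section~\ref{sec:substitution} the substitution theorem. Section~\ref{sec:discussion} compares the old and new arguments, and Section~\ref{sec:conclusions} concludes. The three theorems are proven in the appendices.

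\section{Theoretical background}
\label{sec:theory}

\subsection{Covariances and variograms}
\label{sec:basics}

By Bochner's theorem \citep{Bochner1955}, a continuous positive semi-definite function on a Euclidean space is the Fourier transform of a unique finite nonnegative measure, called its spectral measure. The mass of this measure is the value of the function at the origin. Products and nonnegative mixtures of positive semi-definite functions are positive semi-definite.

A function $\gamma$ on $\R^l$ is a variogram when there is a random field $W$ whose increments $W(\bt+\bu)-W(\bt)$ are centered Gaussian with variance $2\gamma(\bu)$. For every $\lambda\ge0$, one then has
\begin{equation}
e^{-\lambda\gamma(\bt-\bt')}=\E\Bigl[e^{i\sqrt{\lambda}\,W(\bt)}\,e^{-i\sqrt{\lambda}\,W(\bt')}\Bigr],
\label{eq:schoenberg}
\end{equation}
so that $e^{-\lambda\gamma}$ is positive semi-definite \citep{Schoenberg1938}.

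Any symmetric nonnegative measure $\sm$ on $\R^l\setminus\{\bzero\}$ with $\int\min(1,|\bx|^2)\,\sm(d\bx)<\infty$ defines a continuous variogram
\begin{equation}
\gamma(\bu)=\int_{\R^l}\bigl(1-\cos\langle\bu,\bx\rangle\bigr)\,\sm(d\bx),
\label{eq:gamma}
\end{equation}
and is called the spectral measure of $\gamma$. Indeed, one can take for $W$ the centered Gaussian field with covariance $\mathrm{Re}\int(e^{i\langle\bt,\bx\rangle}-1)(e^{-i\langle\bt',\bx\rangle}-1)\,\sm(d\bx)$.

\subsection{The extended Gneiting class}

Let $R\sim\mu$ and $\bG\sim\mathcal N(\bzero,\bI_k)$ be independent, and put
\[
\bOmega=\sqrt{2R}\,\bG,\qquad \Lambda=|\bG|^2/2 .
\]
The following formula underlies the construction of \citet{Gneiting2002}, and appears in integral form as Lemma 1 of \citet{Allard2019}.

\begin{lemma}
\label{lem:gauss}
For all $s\ge0$ and $\bh\in\R^k$,
\begin{equation}
\E\bigl[e^{i\langle\bOmega,\bh\rangle-\Lambda s}\bigr]=\frac{1}{(1+s)^{k/2}}\,\varphi\left(\frac{|\bh|^2}{1+s}\right).
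\label{eq:gauss}
\end{equation}
\end{lemma}

\begin{proof}
Multiplying the density of $\bG$ by $e^{-s|\bg|^2/2}$ gives $(1+s)^{-k/2}$ times the density of $\mathcal N(\bzero,\bI_k/(1+s))$. The characteristic function of the latter at $\sqrt{2r}\,\bh$ is $e^{-r|\bh|^2/(1+s)}$. Now integrate with respect to $\mu(dr)$.
\end{proof}

Taking $s=\gamma(\bu)$ gives
\begin{equation}
C(\bh,\bu)=\E\bigl[e^{i\langle\bOmega,\bh\rangle-\Lambda\gamma(\bu)}\bigr],
\label{eq:rep}
\end{equation}
which is positive semi-definite by \eqref{eq:schoenberg}. When $\gamma$ is continuous, $C$ therefore has a spectral measure $F(d\bomega,d\btau)$. Setting $\bu=\bzero$ shows that the spatial marginal of $F$ is the distribution of $\bOmega$.

\section{Spectral approach}
\label{sec:spectral}

\subsection{Existence of a spectral density}

The first assertion below is Theorem 2 of \citet{Allard2019}. We spell out the standing assumptions of that paper, namely that $\mu$ has no atom at $0$ and that no quadratic form is added to \eqref{eq:gamma}.

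\begin{theorem}
\label{thm:main}
Let $\mu(\{0\})=0$, and let $\gamma$ be given by \eqref{eq:gamma} with $\sm$ absolutely continuous. Then $F$ is absolutely continuous if and only if $\sm(\R^l)=+\infty$. More precisely, the singular part of $F$ has mass $(1+\sm(\R^l))^{-k/2}$, read as $0$ when $\sm(\R^l)=+\infty$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The idea is to select a bounded component $m-c(\bu)$ of the variogram and to replace it by its sill $m$. This turns $\gamma$ into $\gamma+c$, and $C$ into a covariance $C_1$ with variance $(1+m)^{-k/2}$. The difference is a multiple of $c$:
\[
C(\bh,\bu)=C_1(\bh,\bu)+c(\bu)\,C_2(\bh,\bu),
\]
where $C_2$ is again a covariance. For instance, when $k=2$ and $\bh=\bzero$, this is just
\[
\frac{1}{1+\gamma}=\frac{1}{1+\gamma+c}+\frac{c}{(1+\gamma)(1+\gamma+c)} .
\]
The factor $c$ smooths the spectral measure of the last term, so all the singular mass comes from $C_1$. If $\sm$ is infinite, $m$ can be taken arbitrarily large. If $\sm$ is finite, the whole variogram can be replaced, and $C_1$ is then constant in time.

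\subsection{Conditional decomposition of the spectral measure}

The next result is Theorem 3 of \citet{Allard2019}, written for any $l$. It serves to sample $F$, but is no longer needed for Theorem~\ref{thm:main}. Its proof is in Appendix~\ref{app:cond}.

\begin{theorem}
\label{thm:cond}
Let $\gamma$ be a continuous variogram and let $\mu=\delta_r$ with $r>0$. Disintegrate $F$ as $F_S(d\bomega\mid r)\,F_T(d\btau\mid\bomega,r)$, where $F_S$ is the spatial marginal. Then:
\begin{enumerate}
\item $F_S(\cdot\mid r)$ has characteristic function $\bh\mapsto e^{-r|\bh|^2}$;
\item for almost every $\bomega$, $F_T(\cdot\mid\bomega,r)$ has characteristic function $\bu\mapsto e^{-|\bomega|^2\gamma(\bu)/(4r)}$.
\end{enumerate}
\end{theorem}

\section{Substitution approach}
\label{sec:substitution}

Let $W$ be associated with $\gamma$ as in Section~\ref{sec:basics}, let $U$ be uniform on $(0,1)$ and let $\Phi$ be uniform on $(0,2\pi)$, with $R,\bG,W,U,\Phi$ independent. \citet{Allard2019} introduced the random field
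\begin{equation}
Z(\bx,\bt)=\sqrt{-2\ln U}\,\cos\bigl(\langle\bOmega,\bx\rangle+\sqrt{\Lambda}\,W(\bt)+\Phi\bigr),
\qquad(\bx,\bt)\in\R^k\times\R^l .
\label{eq:Z}
\end{equation}
We state their Theorem 4 in the generality indicated in their discussion: $\gamma$ may be discontinuous and $\mu$ may have an atom at $0$. The proof is in Appendix~\ref{app:sub}.

\begin{theorem}
\label{thm:sub}
For any variogram $\gamma$ on $\R^l$ and any probability measure $\mu$ on $[0,\infty)$, the field \eqref{eq:Z} is centered and has the stationary covariance \eqref{eq:C}.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison of the proofs}

The original proof of the criterion, written for $l=1$, starts from Theorem~\ref{thm:cond}. It puts the conditional characteristic functions in L\'evy--Khintchine form, applies Sato's lemma to each conditional distribution, and integrates back over $\bomega$ and $r$. The converse is a separate argument on compound Poisson distributions. The main step is Sato's lemma. Its usual proof factors out a compound Poisson distribution and expands it as a series of convolution powers \citep[see][Section 27]{Sato1999}.

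The proof in Appendix~\ref{app:main} involves no conditional distribution, no L\'evy--Khintchine formula, no compound Poisson distribution and no series. It does not quote any result on absolute continuity. These ingredients are replaced by the integral of an exponential function over $[0,1]$. The resulting identity gives both implications and the exact singular mass, for every $l$.

For Theorems~\ref{thm:cond} and~\ref{thm:sub}, we claim only a shorter presentation of the original computations. In the second case, using complex exponentials removes the triple integral and the parity argument.

\subsection{Borrowed ideas}

Extracting a finite part of $\sm$ whose mass tends to infinity is the truncation used in the classical proof of Sato's lemma. Interpolating between two exponents is Duhamel's formula in its scalar form. Its probabilistic counterpart is to condition on the first large jump of a L\'evy process, and related conditionings have been used to prove absolute continuity, for example by \citet{Nourdin2006}. Finally, when $\sm$ is finite, \citet{Allard2019} already express the mass of $\R^k\times\{\bzero\}$ as an expectation, which equals $\E[e^{-\Lambda\sm(\R^l)}]$. Our contribution is to apply the interpolation to the space-time covariance itself, which makes the passage through infinitely divisible distributions unnecessary.

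\section{Conclusions and Perspectives}
\label{sec:conclusions}

The three theorems of \citet{Allard2019} follow from the Gaussian formula \eqref{eq:gauss}, each independently of the other two. The bound \eqref{eq:bound} below uses absolute continuity only for the part of $\sm$ that is extracted. Hence, if $\mu(\{0\})=0$ and $\gamma$ is given by \eqref{eq:gamma} with an arbitrary $\sm$, the singular mass of $F$ is at most $(1+\sm_{\mathrm{ac}}(\R^l))^{-k/2}$, where $\sm_{\mathrm{ac}}$ is the absolutely continuous part of $\sm$. This bound gives no information when $\sm$ is purely singular, a case that calls for other arguments.

\appendix

\section{Proofs for the spectral approach}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{The identity.}
Let $\nu\le\sm$ be a finite symmetric nonnegative measure, with mass $m$ and Fourier transform $c(\bu)=\int\cos\langle\bu,\bx\rangle\,\nu(d\bx)$. For $0\le\theta\le1$, the function $\gamma+\theta c$ is the constant $\theta m$ plus the variogram with spectral measure $\sm-\theta\nu$. By \eqref{eq:schoenberg}, $e^{-\lambda(\gamma+\theta c)}$ is thus positive semi-definite and bounded by $1$ for every $\lambda\ge0$. Consequently, the mixtures
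\[
C_1(\bh,\bu)=\E\bigl[e^{i\langle\bOmega,\bh\rangle-\Lambda(\gamma(\bu)+c(\bu))}\bigr],
\qquad
C_2(\bh,\bu)=\int_0^1\E\bigl[\Lambda\,e^{i\langle\bOmega,\bh\rangle-\Lambda(\gamma(\bu)+\theta c(\bu))}\bigr]\,d\theta
\]
are positive semi-definite. They are continuous by dominated convergence, since $\E[\Lambda]<\infty$. Let $F_1$ and $F_2$ be their spectral measures. By Lemma~\ref{lem:gauss}, $F_1$ has mass $\E[e^{-\Lambda m}]=(1+m)^{-k/2}$.

Inserting
\[
e^{-\Lambda\gamma}=e^{-\Lambda(\gamma+c)}+c\int_0^1\Lambda\,e^{-\Lambda(\gamma+\theta c)}\,d\theta
\]
into \eqref{eq:rep} gives $C=C_1+c\,C_2$, that is, $F=F_1+F_2*(\delta_{\bzero}\otimes\nu)$. For a Borel set $N\subset\R^k\times\R^l$ with sections $N_{\bomega}=\{\btau:(\bomega,\btau)\in N\}$, this reads
\begin{equation}
F(N)=F_1(N)+\int\nu(N_{\bomega}-\btau)\,F_2(d\bomega,d\btau).
\label{eq:split}
\end{equation}

\paragraph{Null sets.}
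Suppose that $N$ is Lebesgue-null. By Fubini's theorem, $N_{\bomega}$ is null for all $\bomega$ outside a Borel null set $B\subset\R^k$. Since $R>0$ almost surely, $F(B\times\R^l)=\mathbb P(\sqrt{2R}\,\bG\in B)=0$. Removing $B\times\R^l$ from $N$ does not change $F(N)$, so we may assume that every section is null. As $\nu$ is absolutely continuous, the integrand in \eqref{eq:split} then vanishes, and
\begin{equation}
F(N)\le(1+m)^{-k/2}.
\label{eq:bound}
\end{equation}

\paragraph{Choice of $\nu$.}
If $\sm(\R^l)=+\infty$, take for $\nu$ the restriction of $\sm$ to $\{|\bx|>\varepsilon\}$ and let $\varepsilon\to0$. Then $m\to\infty$, and \eqref{eq:bound} shows that $F$ vanishes on every null set. Thus $F$ has a density.

If $\sm(\R^l)<+\infty$, take $\nu=\sm$. Then $\gamma+c=m$, so $C_1$ does not depend on $\bu$ and $F_1$ is carried by the null set $\R^k\times\{\bzero\}$. Since $F\ge F_1$, this set attains the bound \eqref{eq:bound}. The singular part of $F$ therefore has mass $(1+\sm(\R^l))^{-k/2}>0$. \hfill$\Box$

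\subsection{Proof of Theorem \ref{thm:cond}}
\label{app:cond}

The marginal $F_S(\cdot\mid r)$ is the distribution $\mathcal N(\bzero,2r\bI_k)$ of $\bOmega$, which proves the first assertion. Since $\Lambda=|\bOmega|^2/(4r)$, formula \eqref{eq:rep} says that, for fixed $\bu$, the two finite measures
\[
e^{-|\bomega|^2\gamma(\bu)/(4r)}\,F_S(d\bomega\mid r)
\qquad\text{and}\qquad
\left(\int e^{i\langle\bu,\btau\rangle}F_T(d\btau\mid\bomega,r)\right)F_S(d\bomega\mid r)
\]
have the same Fourier transform $C(\cdot,\bu)$. Their densities with respect to $F_S(\cdot\mid r)$ therefore agree almost everywhere. One exceptional null set serves for all $\bu\in\mathbb Q^l$, and then for all $\bu$ by continuity. \hfill$\Box$

\section{Proofs for the substitution approach}
\label{app:sub}

\subsection{Proof of Theorem \ref{thm:sub}}

For real $a$ and $b$, one has $\E[\cos(a+\Phi)]=0$ and $2\,\E[\cos(a+\Phi)\cos(b+\Phi)]=\mathrm{Re}\,e^{i(a-b)}$. Also, $\E[-2\ln U]=2$. Averaging first over $U$ and $\Phi$ thus gives $\E[Z(\bx,\bt)]=0$ and
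\begin{align*}
\E\bigl[Z(\bx+\bh,\bt+\bu)\,Z(\bx,\bt)\bigr]
&=\mathrm{Re}\,\E\Bigl[e^{i\langle\bOmega,\bh\rangle+i\sqrt{\Lambda}\,(W(\bt+\bu)-W(\bt))}\Bigr]\\
&=\mathrm{Re}\,\E\bigl[e^{i\langle\bOmega,\bh\rangle-\Lambda\gamma(\bu)}\bigr]=C(\bh,\bu).
\end{align*}
The second equality is \eqref{eq:schoenberg} applied conditionally on $(R,\bG)$, and the third is \eqref{eq:rep}. \hfill$\Box$

\end{document}
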